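# A Single Smooth Potential Can Be the Worst Absolute Perturbation of Manifold Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold filters and neural networks are known to be stable to absolute perturbations of the Laplace–Beltrami operator if the filters are constant on groups of close eigenvalues. This perturbation model admits every bounded symmetric operator, so one may hope to drop the restriction on the filters when the perturbation is a smooth potential. We show that this works on flat tori, but can fail as badly as possible elsewhere. On every closed connected manifold of dimension $d\ge3$ we construct one smooth metric and one smooth potential $V$, with $\|V\|_\infty=1$, having the following property. For every periodic Lipschitz filter and every $\epsilon>0$, the operator norm error caused by $\epsilon V$ *equals* the worst-case error over all self-adjoint operators and all perturbations of norm at most $\epsilon$. For other bounded Lipschitz filters, equality holds in the upper limit as the response is translated to high frequencies. On the torus, $V=\cos x_1$ and the metric can be arbitrarily $C^\infty$-close to flat. We deduce lower bounds for manifold neural networks.

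## I. Introduction

Convolutional architectures on a manifold are built from functions $h(\mathcal L)$ of the Laplace–Beltrami operator $\mathcal L$. Since $\mathcal L$ is rarely known exactly, their outputs should vary little when it is perturbed. Wang, Ruiz and Ribeiro [1] give such a guarantee for absolute perturbations $\mathcal L+A$, where $A$ is any symmetric operator of small norm. Their filters are bounded and Lipschitz. They are also frequency difference threshold (FDT) filters, which do not distinguish eigenvalues at most $\alpha$ apart. The stability bound deteriorates as $\alpha\to0$.

For arbitrary $A$ some restriction is needed, because Lipschitz functions need not be operator Lipschitz [4], [5]. But an abstract counterexample, planted among the eigenfunctions of $\mathcal L$, is a nonlocal operator tailored to the filter. The local absolute perturbations are potentials, that is, multiplications by functions. This paper asks how far the results of [1] can be improved when the perturbation is a multiple of one fixed smooth potential.

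The answer depends on the metric. On a flat torus the FDT condition can be removed altogether (Theorem 3). In dimension $d\ge3$, however, an arbitrarily $C^\infty$-small change of the standard flat metric gives

$$\|h(\mathcal L+\epsilon\cos x_1)-h(\mathcal L)\|=\sup_{H,\ \|A\|\le\epsilon}\|h(H+A)-h(H)\|$$

for all periodic Lipschitz $h$ and all $\epsilon>0$ at once. Here $H$ and $A$ range over all self-adjoint operators. Every closed connected manifold of dimension $d\ge3$ carries a smooth metric and a smooth potential with this property (Theorem 2). The reason is that the pair formed by $\mathcal L$ and the potential can contain, at high frequencies, arbitrarily accurate copies of every admissible pair of symmetric matrices (Proposition 1). The lower bound passes to neural networks (Theorem 4). It also shows that, for the same potential, the stability constant of FDT filters diverges as $\alpha\to0$ on these tori and stays bounded on the flat one (Corollary 1).

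Related work includes the stability theory of graph neural networks [3] and the extension of [1] to deformations [2]. The supremum above is the operator modulus of continuity. Its study goes back to Farforovskaya and Kato [4] and was developed by Aleksandrov and Peller [5], [6]. Their lower bounds choose both operators freely. For Schrödinger operators, Frank and Pushnitski [7] show that decaying potentials on $\mathbb R^d$ behave much better than general perturbations. In the other direction, Frank [8] shows that Lipschitz norms do not control commutators of functions of position and momentum. We know of no earlier example in which a Laplace–Beltrami operator and a fixed potential attain the operator modulus of continuity.

The closest construction is that of Colin de Verdière [9], who prescribes finitely many eigenvalues of $\mathcal L$. We borrow from it the idea of splitting a degenerate eigenspace by using the linear independence of products of eigenfunctions. Here the action of a given potential must be prescribed as well, infinitely many times, within one smooth metric. We also use the Liouville transformation, the reflectionless potentials of Kay and Moses [10], and the Eisenhart lift of a potential to a metric (see [11]).

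Section II fixes notation. Section III states the results, Section IV gives examples, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminary definitions

### A. Manifold filters and manifold neural networks

Let $(\mathcal M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $d$. The operator $\mathcal L_g=-\operatorname{div}\nabla$ has eigenvalues $\lambda_1\le\lambda_2\le\cdots$. We work in complex $L^2(\mathcal M)$, which does not change the norms of real operators.

A *filter* is a function $h:\mathbb R\to\mathbb R$ that, for some $B>0$, satisfies

$$|h(s)-h(s')|\le B|s-s'|,\qquad |h(s)|\le1 .$$

This is Assumption 1 of [1], except that we allow $|h|=1$. We write $h_\lambda=h(\cdot-\lambda)$ for the response translated to frequency $\lambda$. The filter is $\alpha$-*FDT* for $g$ if it is constant on $[\lambda_i,\lambda_{i+1}]$ whenever $\lambda_{i+1}-\lambda_i\le\alpha$.

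A manifold neural network (MNN) $\Phi(\mathcal L,f)$ has layers

$$f_l^p=\sigma\Big(\sum_q h_l^{pq}(\mathcal L)f_{l-1}^q\Big),\qquad l=1,\dots,L,$$

with one real input $f$, one output, and $F$ features in each hidden layer. The activation $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$.

### B. Potentials and worst-case perturbations

A bounded symmetric operator that preserves $L^2(U)$ for every open $U\subset\mathcal M$ commutes with indicator functions. It is therefore multiplication by a real function $V$, called a *potential*. Potentials arise, for instance, from a change of density: $-\rho^{-2}\operatorname{div}(\rho^2\nabla)$ is unitarily equivalent to $\mathcal L_g-(\mathcal L_g\rho)/\rho$. We study the error

$$E_g(h,V)=\|h(\mathcal L_g+V)-h(\mathcal L_g)\| .$$

**Definition 1 (Worst-case error).** For $a<b$, let

$$\Omega_h[a,b]=\sup\|h(H+A)-h(H)\|,$$

where $H$ is any self-adjoint operator on a separable Hilbert space and $A$ is self-adjoint with $a\le A\le b$. The *operator modulus of continuity* is $\Omega_h(\epsilon)=\Omega_h[-\epsilon,\epsilon]$. The filter is *operator Lipschitz* if $\Omega_h(\epsilon)/\epsilon$ is bounded.

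By definition, $E_g(h_\lambda,\epsilon V)\le\Omega_h(\epsilon)$ for all $\lambda$ when $\|V\|_\infty\le1$. The function $\Omega_h$ is nondecreasing and subadditive, so $\Omega_h(\epsilon)/\epsilon$ tends to its supremum as $\epsilon\to0$. For the examples we use Kato's theorem [4]: the ratio $\||S|-|T|\|/\|S-T\|$ is unbounded over self-adjoint contractions $S\ne T$.

## III. Stability of manifold neural networks to potentials

### A. Copies of matrices at high frequencies

**Definition 2 (Test pairs and copies).** A *test pair* for $(a,b)$ consists of two rational $n\times n$ matrices: a symmetric $Q$, and a diagonal $K$ with diagonal entries in $(a,b)$. Let $H$ be symmetric and let $A$ be bounded and symmetric. An $\eta$-*copy* of $(Q,K)$ in $(H,A)$ is a pair of linear maps $J_0,J_1:\mathbb C^n\to\operatorname{dom}H$ such that

$$\|J_0^*J_0-1\|<\eta,\qquad\|J_1-J_0\|<\eta,$$

$$\|(H+tA)J_t-J_t(Q+tK)\|<\eta\quad(t=0,1).$$

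For $\eta\le1$ we have $\|J_1\|<3$. Hence

$$\text{an $\eta$-copy in }(H,A)\text{ is an }(\eta+3\|A-A'\|)\text{-copy in }(H,A').\tag{1}$$

**Definition 3 (Flat cylinder).** Let $d\ge3$. A *flat cylinder* is an open subset of $\mathcal M$ isometric to $I\times O\times\mathbb S$ with the metric $dx^2+|dy|^2+dz^2$. Here $I$ is a bounded open interval, $O\subset\mathbb R^{d-2}$ is an open ball centered at $0$, and $\mathbb S=\mathbb R/2\pi r\mathbb Z$. For a continuous potential $V$, let $\bar V(x,y)$ be its mean over $z$, and set

$$a(V)=\inf_{x\in I}\bar V(x,0),\qquad b(V)=\sup_{x\in I}\bar V(x,0).$$

**Proposition 1.** *Let $(\mathcal M,g_0)$ have dimension $d\ge3$ and contain a flat cylinder, and let $\Lambda\subset(0,\infty)$ be unbounded. Every $C^\infty$-neighborhood of $g_0$ contains a smooth metric $g$ with the following property. For every continuous $V$ with $a(V)<b(V)$, every test pair for $(a(V),b(V))$ and every $\eta>0$, there are arbitrarily large $\lambda\in\Lambda$ such that $(\mathcal L_g-\lambda,V)$ contains an $\eta$-copy of that pair.*

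*Proof.* See Appendices A and B. ∎

The proof first builds a copy in a Schrödinger operator $-\Delta+W$ on a thin tube in $I\times O$. The auxiliary potential $W$ is very large. However, a signal oscillating like $e^{\mathrm ikz}$ sees a change of metric of size $W/k^2$ as the potential $W$. For large $k$, each copy therefore costs an arbitrarily small smooth change of metric. Disjoint tubes then accommodate all the copies.

### B. Filter stability

**Theorem 1 (Lower bound).** *Let $g$ and $\Lambda$ be as in Proposition 1. Let $V$ be continuous with $a=a(V)<b=b(V)$, and let $h$ be a filter.*

1. *We have $\limsup_{\lambda\to\infty}E_g(h_\lambda,V)\ge\Omega_h[a,b]$.*
2. *If $h$ is periodic, then $E_g(h,V)\ge\Omega_h[a,b]$.*
3. *If $h(\cdot+\lambda)\to\tilde h$ pointwise as $\lambda\to\infty$ in $\Lambda$, then $E_g(h,V)\ge\Omega_{\tilde h}[a,b]$.*

The condition $a(V)<b(V)$ holds on an open dense set of continuous potentials. When $a(V)=\min V$ and $b(V)=\max V$, the first two bounds are equalities. This can be arranged on any manifold of dimension at least three.

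**Theorem 2 (One potential attains the worst case).** *Let $(\mathcal M,g_0)$ be closed and connected with $d\ge3$, and let $0<\delta<1$. There are a smooth metric $g$ with $(1-\delta)g_0\le g\le(1+\delta)g_0$ and a smooth potential $V$ with $\|V\|_\infty=1$ such that, for every $\epsilon>0$,*

$$\limsup_{\lambda\to\infty}E_g(h_\lambda,\epsilon V)=\Omega_h(\epsilon)\quad\text{for every filter }h,\tag{2}$$

$$E_g(h,\epsilon V)=\Omega_h(\epsilon)\quad\text{for every periodic filter }h.\tag{3}$$

*On the flat torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, one can take $V=\cos x_1$ and $g$ in any $C^\infty$-neighborhood of the flat metric.*

Both theorems are proved in Appendix C. Neither $g$ nor $V$ depends on $h$ or $\epsilon$, and no constant is lost. Thus any stability bound for this single perturbation that is invariant under translation of the response is already a bound for all absolute perturbations of all operators. Locality and smoothness of the perturbation bring no improvement.

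The flat metric itself behaves in the opposite way.

**Theorem 3 (Flat tori).** *There is a universal constant $C$ such that, on every flat torus, every filter $h$ and every potential $V$ with summable Fourier coefficients satisfy*

$$E_g(h,V)\le CB\sum_\xi|\hat V(\xi)| .$$

The proof is in Appendix D. This bound involves neither a threshold $\alpha$ nor a number of eigenvalue groups.

### C. Neural network stability

**Theorem 4 (Neural networks).** *Let $g,V$ be as in Theorem 2 and let $h$ be a periodic filter. Consider the ReLU network whose first-layer filters equal $h$ and whose other filters equal $1$. For every $\epsilon>0$,*

$$\sup_{\|f\|=1}\|\Phi(\mathcal L_g+\epsilon V,f)-\Phi(\mathcal L_g,f)\|\ge\tfrac12F^{L-1}\Omega_h(\epsilon).$$

*On the flat torus $\mathbb T^d$ with $V=\cos x_1$, the left side is at most $CLF^{L-1}B\epsilon$ for every MNN with $B$-Lipschitz filters.*

*Proof.* The ReLU network computes $F^{L-1}\sigma(h(\mathcal L)f)$. For real $u,u'$,

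$$|u-u'|=|\sigma(u)-\sigma(u')|+|\sigma(-u)-\sigma(-u')| .$$

So one of the inputs $f,-f$ retains at least half of the filter error, and (3) gives the lower bound.

The upper bound is the usual induction over layers [3]. The features of layer $l$ have norm at most $F^{l-1}$. By Theorem 3, their largest error $\delta_l$ satisfies $\delta_1\le CB\epsilon$ and $\delta_l\le F\delta_{l-1}+F^{l-1}CB\epsilon$. ∎

## IV. Examples

In this section $\mathcal M=\mathbb T^d$ with $d\ge3$, and $V=\cos x_1$.

**A triangular comb.** Let $h(s)=\operatorname{dist}(s,2\mathbb Z)$. For the flat metric, its error is at most $C\epsilon$. Since $h(s)=|s|$ on $[-1,1]$, Kato's theorem and (3) give $E_g(h,\epsilon V)/\epsilon\to\infty$ as $\epsilon\to0$ for the metric of Theorem 2. For that metric, a periodic filter has error $O(\epsilon)$ if and only if it is operator Lipschitz.

**An arbitrary fixed filter.** Suppose that $E_g(h,\epsilon V)=O(\epsilon)$ for every smooth $g$ near the flat metric, with a constant that may depend on $g$. Then every pointwise limit of $h(\cdot+\lambda)$ along a sequence $\lambda\to\infty$ is operator Lipschitz. This follows from the third part of Theorem 1, with $\Lambda$ equal to that sequence.

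**FDT filters.** Let $\Gamma_g(\alpha)$ be the supremum of $E_g(h,\epsilon V)/\epsilon$ over $0<\epsilon\le\alpha/2$ and over filters with $B=1$ that are $\alpha$-FDT for $g$.

**Corollary 1.** *For the flat metric, $\Gamma_g(\alpha)\le C$ for all $\alpha$. For the metric of Theorem 2, $\Gamma_g(\alpha)\to\infty$ as $\alpha\to0$.*

*Proof.* The first claim follows from Theorem 3. For the second, fix $M>0$. Approximate $|s|$ uniformly on $[-1,1]$ and apply Kato's theorem. This gives a filter $h\in C_c^\infty$ with $B=1$, and a number $\epsilon_0>0$, such that $\Omega_h(\epsilon_0)>(M+1)\epsilon_0$. By subadditivity, $\epsilon_0$ may be divided by any positive integer.

Write $h(s)=\int\hat h(\tau)e^{\mathrm i\tau s}d\tau$. By Duhamel's formula, the second derivative of $t\mapsto h_\lambda(\mathcal L_g+tV)$ has norm at most $c_h=\int\tau^2|\hat h(\tau)|\,d\tau$, for every $\lambda$. Arrange that $c_h\epsilon_0\le1$. All difference quotients at $t=0$ with step at most $\epsilon_0$ are then within $1/2$ of the derivative.

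By (2), some $\lambda$ has $E_g(h_\lambda,\epsilon_0V)>(M+1)\epsilon_0$. Hence $E_g(h_\lambda,\epsilon V)>M\epsilon$ for all $0<\epsilon\le\epsilon_0$. Only finitely many intervals $[\lambda_i,\lambda_{i+1}]$ meet the support of $h_\lambda$, so $h_\lambda$ is $\alpha$-FDT for all small $\alpha$. ∎

## V. Conclusions

In dimension at least three, a single smooth potential on a fixed smooth manifold can reproduce the exact worst case of the absolute perturbation model. The FDT hypothesis of [1] therefore cannot simply be dropped for smooth potentials, and the stability constant cannot be made uniform in $\alpha$. Both improvements do hold on flat tori. Our lower bounds use high-frequency signals and specially constructed metrics, and we give no estimate of the frequencies required. We do not treat surfaces, real-analytic metrics or generic metrics.

## Appendix A. Copies in a thin tube

We use the following result on reflectionless potentials [10]. For any distinct $\gamma_1,\dots,\gamma_n>0$, there is a real Schwartz function $q$ such that $-d^2/dy^2+q$ on $L^2(\mathbb R)$ has spectrum $\{-\gamma_1^2,\dots,-\gamma_n^2\}\cup[0,\infty)$. The negative eigenvalues are simple. Their real normalized eigenfunctions $\psi_i$ are Schwartz functions, and $e^{\gamma_iy}\psi_i(y)$ has a finite nonzero limit as $y\to+\infty$.

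**Lemma 1.** *Let $d\ge3$, let $I$ be a bounded open interval, and let $O'\subset\mathbb R^{d-2}$ be an open ball. Let $v=v(x)$ be real, bounded and continuous on $I$, let $(Q,K)$ be a test pair for $(\inf v,\sup v)$, and let $\eta>0$. There is a real $W\in C_c^\infty(I\times O')$ such that $(-\Delta+W,v)$ contains an $\eta$-copy of $(Q,K)$ with values in $C_c^\infty(I\times O')$.*

*Proof.* Translate so that $O'$ is centered at $0$ and $[0,\ell]\subset I$, where $v$ takes on $(0,\ell)$ a value below all the $K_{ii}$ and a value above all of them.

*Step 1: the entries of $K$ as averages of $v$.* For a smooth $U\ge0$ on $[0,\ell]$ and $e>0$, put

$$m(e)=\frac{\int_0^\ell v\,(e+U)^{-1/2}dx}{\int_0^\ell(e+U)^{-1/2}dx}.$$

Choose disjoint nondegenerate closed intervals $I_1,I_2\subset(0,\ell)$ with $v<\min K_{ii}$ on $I_1$ and $v>\max K_{ii}$ on $I_2$. Take $U=U_0+\mu U_1$ with smooth $U_0,U_1\ge0$. Here $U_0=0$ on $I_1$, $U_0=1$ on $I_2$, and $U_1$ vanishes exactly on $I_1\cup I_2$. As $\mu\to\infty$, dominated convergence gives

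$$m(e)\to\frac{e^{-1/2}\int_{I_1}v+(1+e)^{-1/2}\int_{I_2}v}{e^{-1/2}|I_1|+(1+e)^{-1/2}|I_2|}.$$

If $I_1$ is chosen short enough, this limit exceeds $\max K_{ii}$ at $e=1$. It is below $\min K_{ii}$ at some small $e$. Fix $\mu$ so large that $m$ satisfies both inequalities. By continuity, $m$ takes each value $K_{ii}$.

The function $S(e)=\int_0^\ell\sqrt{e+U}\,dx$ is continuous and strictly increasing, so $S(e)\in\pi\mathbb Q$ for a dense set of $e$. Choose distinct $e_1,\dots,e_n>0$ with

$$S(e_i)\in\pi\mathbb Q,\qquad|m(e_i)-K_{ii}|<\eta/2.\tag{4}$$

Below, $\kappa\to\infty$ through the positive integers for which $\kappa S(e_i)\in\pi\mathbb Z$ for all $i$. Constants do not depend on $\kappa$.

*Step 2: longitudinal modes.* Set

$$p_i=\sqrt{e_i+U},\qquad s_i(x)=\int_0^xp_i,\qquad r_i=p_i^{1/2}(p_i^{-1/2})''.$$

Let $T_i=-\partial_x^2-\kappa^2p_i^2+r_i$ on $(0,\ell)$, with Dirichlet conditions. Differentiation gives the Liouville identity

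$$T_i\big(p_i^{-1/2}\,\beta\circ s_i\big)=p_i^{3/2}\,(-\beta''-\kappa^2\beta)\circ s_i .$$

The kernel of $T_i$ is therefore spanned by the normalized real multiple $\phi_i$ of $p_i^{-1/2}\sin\kappa s_i$. Every other Dirichlet eigenvalue of $-d^2/ds^2$ on $(0,S(e_i))$ differs from $\kappa^2$ by at least $\pi\kappa/S(e_i)$. Since $p_i$ is bounded above and away from zero, there is $c>0$ with

$$\|T_iu\|\ge c\kappa\operatorname{dist}(u,\mathbb C\phi_i).\tag{5}$$

By the Riemann–Lebesgue lemma, $\sin^2\kappa s_i\to1/2$ weakly. For $i\ne j$, none of $s_i',s_j',s_i'\pm s_j'$ vanishes anywhere, so also $\sin^2\kappa s_i\,\sin^2\kappa s_j\to1/4$ weakly. Moreover $\int\phi_i^4\ge1/\ell$. Thus, for large $\kappa$ and all $i,j$,

$$\|\phi_i\|_\infty=O(1),\qquad\int\phi_i^2\phi_j^2\ge c,\qquad\int v\phi_i^2\to m(e_i).\tag{6}$$

*Step 3: transverse modes.* The functions $R\mapsto\sqrt{R+e_i}$ are analytic for $R>0$. They are linearly independent, since their branch points differ. Each nontrivial linear relation between them therefore holds only on a discrete set. Fix $R\ge1+\max U$ such that the numbers $\gamma_i=\sqrt{R+e_i}$ have distinct sums $\gamma_i+\gamma_j$, $i\le j$.

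Take $q$ and $\psi_i$ as in the result quoted above. The products $\psi_i\psi_j$, $i\le j$, have distinct decay rates, so they are linearly independent. Let $\theta_{ij}$, $i\le j$, be the $L^2$-dual basis in their real span. These functions are bounded.

On the strip $(0,\ell)\times\mathbb R$, with Dirichlet conditions, define

$$H_0=-\partial_x^2-\partial_y^2+\kappa^2\big(q(\kappa y)+R-U(x)\big).$$

Put $\psi_i^\kappa(y)=\kappa^{1/2}\psi_i(\kappa y)$, and let $P_i$ project onto the functions of the form $f(x)\psi_i^\kappa(y)$. The $P_i$ commute with $H_0$. On the range of $P_i$, the operator $H_0$ acts as $T_i-r_i$. On the orthogonal complement of all these ranges, $H_0\ge\kappa^2$.

Let $Z=\sum_ir_i(x)P_i$ and $T=H_0+Z$. Then $\|Z\|=O(1)$, and the functions $u_i=\phi_i\psi_i^\kappa$ form an orthonormal basis of $\ker T$. By (5), the inverse of $T$ on $(\ker T)^\perp$ has norm $O(1/\kappa)$. Let $J:\mathbb C^n\to\ker T$ be the isometry with columns $u_i$. By orthogonality of the $\psi_i$,

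$$K_\kappa:=J^*vJ=\operatorname{diag}\Big(\int v\phi_i^2\Big).$$

*Step 4: coupling the modes.* Let $M=Q+J^*ZJ$, a real symmetric matrix of norm $O(1)$. Define the real potential

$$G(x,y)=\sum_{i\le j}M_{ij}\,\frac{\phi_i(x)\phi_j(x)}{\int\phi_i^2\phi_j^2}\,\theta_{ij}(\kappa y).$$

By (6), $\|G\|_\infty=O(1)$. By the choice of the $\theta_{ij}$, we have $J^*GJ=M$. The Schrödinger operator $H=H_0+G$ thus satisfies, for $t=0,1$,

$$H+tv=T+Y_t,\qquad Y_t=G-Z+tv,\qquad J^*Y_tJ=Q+tK_\kappa,$$

with $\|Y_t\|=O(1)$. Set

$$J_t=J-T^{-1}(1-JJ^*)Y_tJ .$$

Then $J_t=J+O(1/\kappa)$, and

$$(H+tv)J_t=JJ^*Y_tJ+Y_t(J_t-J)=J_t(Q+tK_\kappa)+O(1/\kappa).\tag{7}$$

*Step 5: restriction to a box.* Choose $\rho>0$ so that $\mathcal B=(0,\ell)\times(-\rho,\rho)^{d-2}$ has closure in $I\times O'$. Write a column of $J_t$ as

$$u=\sum_if_i(x)\psi_i^\kappa(y)+u_\perp,\qquad P_iu_\perp=0\text{ for all }i.$$

Here $\|f_i\|=O(1)$ and $\|Tu_\perp\|=O(1)$. Hence $\|u_\perp\|=O(\kappa^{-2})$, and

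$$\|\nabla u_\perp\|^2\le\langle Tu_\perp,u_\perp\rangle+O(\kappa^2)\|u_\perp\|^2=O(\kappa^{-2}).$$

As the $\psi_i$ are Schwartz functions, both $u$ and $\partial_yu$ tend to $0$ in $L^2(\{|y|\ge\rho/2\})$.

Let $\chi\in C_c^\infty(-\rho,\rho)$ equal $1$ for $|y|\le\rho/2$. Then $(1-\chi)J_t\to0$ and $[H,\chi]J_t\to0$. By (4), (6) and (7), the maps $\chi J_t$ form an $\eta$-copy for large $\kappa$. Fix such a $\kappa$.

If $d>3$, multiply the columns by the normalized Dirichlet ground state of $(-\rho,\rho)^{d-3}$ and subtract its eigenvalue from the potential. We now have an $\eta$-copy in $(-\Delta_{\mathcal B}+W_0,v)$, where $\Delta_{\mathcal B}$ is the Dirichlet Laplacian and $W_0$ is real and bounded.

*Step 6: removing the boundary.* Let $u$ be a column of this copy and let $f=(1-\Delta_{\mathcal B})u$. Extend $u$, $f$ and $W_0$ by zero. For $\nu>0$, set

$$u_\nu=(1-\Delta+\nu1_{\mathcal B^c})^{-1}f\in H^2(\mathbb R^{d-1}).$$

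Then

$$\|u_\nu\|_{H^1}^2+\nu\|u_\nu\|_{L^2(\mathcal B^c)}^2=\langle f,u_\nu\rangle .$$

So the $u_\nu$ are bounded in $H^1$. Every weak limit as $\nu\to\infty$ lies in $H_0^1(\mathcal B)$ and solves the same Dirichlet problem as $u$, so it equals $u$. The identity also gives $\limsup\|u_\nu\|_{H^1}^2\le\langle f,u\rangle=\|u\|_{H^1}^2$. Hence $u_\nu\to u$ in $H^1$.

Let $\zeta\in C_c^\infty(I\times O')$ equal $1$ near $\overline{\mathcal B}$. In $L^2$ we have $\zeta u_\nu\to u$ and

$$(-\Delta+W_0+\nu1_{\mathcal B^c})\zeta u_\nu=\zeta(f-u_\nu+W_0u_\nu)-[\Delta,\zeta]u_\nu\to(-\Delta_{\mathcal B}+W_0)u .$$

The inequalities in Definition 2 are strict, so the columns $\zeta u_\nu$ form an $\eta$-copy for some large $\nu$. Approximate these finitely many columns in $H^2$ by functions in $C_c^\infty(I\times O')$. The new columns are bounded. We may therefore replace $W_0+\nu1_{\mathcal B^c}$ by a real $W\in C_c^\infty(I\times O')$ sufficiently close to it in $L^2(I\times O')$. ∎

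## Appendix B. Proof of Proposition 1

**Lemma 2.** *Let $O'\subset O$ be an open ball in a flat cylinder of $(\mathcal M,g_0)$. Let $V$ be a smooth potential and let $W\in C_c^\infty(I\times O')$ be real. Suppose that $(-\Delta+W,\bar V)$ contains an $\eta$-copy of $(Q,K)$ with values in $C_c^\infty(I\times O')$. Then for all large $\lambda$ there is a smooth metric $g_\lambda$ such that:*

1. *$g_\lambda-g_0$ has compact support in $I\times O'\times\mathbb S$ and tends to $0$ in $C^\infty$ as $\lambda\to\infty$;*
2. *$(\mathcal L_{g_\lambda}-\lambda,V)$ contains an $\eta$-copy of $(Q,K)$ with values in $C_c^\infty(I\times O'\times\mathbb S)$.*

*Proof.* Let $J_t$ be the given copy, and let $\chi\in C_c^\infty(I\times O')$ be real and equal to $1$ on the supports of its columns. Let $k$ be the largest element of $r^{-1}\mathbb Z$ with $k^2\le\lambda$, so that $\lambda-k^2=O(k)$. Put

$$w=1+k^{-2}\big(W+(\lambda-k^2)\chi\big),\qquad g_\lambda=dx^2+|dy|^2+w^{-1}dz^2,$$

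and let $g_\lambda=g_0$ outside the cylinder. Since $w-1=O(1/k)$ in every $C^s$ norm, the first claim holds.

With $\Delta$ and $\nabla$ acting in $(x,y)$,

$$\mathcal L_{g_\lambda}=-\Delta+\tfrac12\nabla\log w\cdot\nabla-w\,\partial_z^2 .$$

For smooth $f(x,y,z)$ supported where $\chi=1$, it follows that

$$e^{-\mathrm ikz}(\mathcal L_{g_\lambda}-\lambda)e^{\mathrm ikz}f=(-\Delta+W)f+\tfrac12\nabla\log w\cdot\nabla f-2\mathrm ikw\,\partial_zf-w\,\partial_z^2f.$$

As $V-\bar V$ has mean zero in $z$, there is a smooth $\Psi$ on the cylinder with $\partial_z\Psi=V-\bar V$. Take $f=(1+t\Psi/(2\mathrm ik))u$, where $u$ is a column of $J_t$. Then $-2\mathrm ikw\,\partial_zf=-tw(V-\bar V)u$, and therefore

$$e^{-\mathrm ikz}(\mathcal L_{g_\lambda}-\lambda+tV)e^{\mathrm ikz}f=(-\Delta+W+t\bar V)u+O(1/k).$$

The volume density is $1+O(1/k)$. So the maps

$$(2\pi r)^{-1/2}e^{\mathrm ikz}\Big(1+\frac{t\Psi}{2\mathrm ik}\Big)J_t$$

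form an $\eta$-copy for large $\lambda$. ∎

*Proof of Proposition 1.* Fix a countable set of smooth potentials that is uniformly dense among the continuous ones. Consider all triples $(V,Q,K)$ with $V$ in this set and $(Q,K)$ a test pair for $(a(V),b(V))$. List them as $(V_j,Q_j,K_j)$, $j\ge1$, with each triple occurring infinitely often.

Choose pairwise disjoint open balls $O_j\subset O$ with $0\notin\overline{O_j}$ and

$$|\bar V_j(x,y)-\bar V_j(x,0)|\le1/j\quad\text{on }I\times O_j .$$

This is possible inductively, because $V_j$ is uniformly continuous and the earlier balls miss a neighborhood of $0$.

Apply Lemma 1 on $I\times O_j$ with $v=\bar V_j(\cdot,0)$ and $\eta=1/j$. By (1), we obtain a $4/j$-copy of $(Q_j,K_j)$ in some $(-\Delta+W_j,\bar V_j)$. Lemma 2 then gives $\lambda^{(j)}\in\Lambda$ with $\lambda^{(j)}>j$, a metric $g_j$, and a $4/j$-copy in $(\mathcal L_{g_j}-\lambda^{(j)},V_j)$. For any prescribed $s\in\mathbb N$ and $\delta>0$, we can also require $\|g_j-g_0\|_{C^{s+j}}<2^{-j}\delta$.

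The series

$$g=g_0+\sum_j(g_j-g_0)$$

converges in $C^\infty$. For suitable $s$ and $\delta$, it defines a metric in the given neighborhood. On $I\times O_j\times\mathbb S$ we have $g=g_j$. The $j$-th copy is supported there, so it remains a $4/j$-copy in $(\mathcal L_g-\lambda^{(j)},V_j)$.

Finally, let $V$, $(Q,K)$ and $\eta$ be as in the proposition. The numbers $a(V)$ and $b(V)$ are continuous in the uniform norm. Hence some listed triple $(V',Q,K)$ has $\|V-V'\|_\infty<\eta/6$. It occurs at arbitrarily large indices $j$, and (1) completes the proof. ∎

## Appendix C. Proofs of Theorems 1 and 2

**Lemma 3.** *For a filter $h$ and $a<b$, the number $\Omega_h[a,b]$ is the supremum of $\|h(Q+K)-h(Q)\|$ over test pairs for $(a,b)$.*

*Proof.* If self-adjoint operators $H_j$ converge to a self-adjoint $H$ pointwise on a common core, then $h(H_j)\to h(H)$ strongly for bounded continuous $h$ [12, Theorems VIII.20 and VIII.25]. Norms are lower semicontinuous under strong convergence.

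Apply this first to $H1_{[-j,j]}(H)+tA$, $t=0,1$. It shows that bounded $H$ suffice in Definition 1. Apply it next to $P_j(H+tA)P_j$, where the finite-rank orthogonal projections $P_j$ increase to the identity. The difference of the two filtered operators vanishes on $\ker P_j$, so Hermitian matrices suffice.

Viewing $\mathbb C^n$ as $\mathbb R^{2n}$ makes the matrices real symmetric. An orthogonal change of basis makes the perturbation diagonal. Test pairs are dense among the resulting pairs. ∎

**Lemma 4.** *If $H$ is self-adjoint and $(H,A)$ contains an $\eta$-copy of $(Q,K)$ with $\eta<1$, then every filter satisfies*

$$\sqrt{1+\eta}\,\|h(H+A)-h(H)\|\ge\sqrt{1-\eta}\,\|h(Q+K)-h(Q)\|-2(1+B\sqrt n)\eta .$$

*Proof.* Let $\xi$ be a unit eigenvector of $Q+tK$ with eigenvalue $\mu$. By the spectral theorem,

$$\|(h(H+tA)-h(\mu))J_t\xi\|\le B\|(H+tA-\mu)J_t\xi\|\le B\eta .$$

Summing squares over an eigenbasis gives $\|h(H+tA)J_t-J_th(Q+tK)\|\le B\sqrt n\,\eta$. For $t=1$, replacing $J_1$ by $J_0$ costs at most $2\eta$. Thus

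$$\big\|[h(H+A)-h(H)]J_0-J_0[h(Q+K)-h(Q)]\big\|\le2(1+B\sqrt n)\eta .$$

The singular values of $J_0$ lie between $\sqrt{1-\eta}$ and $\sqrt{1+\eta}$, which gives the claim. ∎

*Proof of Theorem 1.* Fix a test pair $(Q,K)$ for $(a,b)$. Proposition 1 gives $\lambda^{(j)}\to\infty$ in $\Lambda$ and $\eta_j$-copies in $(\mathcal L_g-\lambda^{(j)},V)$ with $\eta_j\to0$. Lemma 4 for $h$, followed by Lemma 3, proves the first claim.

Lemma 4 for $h(\cdot+\lambda^{(j)})$ gives

$$E_g(h,V)\ge\limsup_j\|h(Q+K+\lambda^{(j)})-h(Q+\lambda^{(j)})\|.\tag{8}$$

In the third claim, the right side equals $\|\tilde h(Q+K)-\tilde h(Q)\|$. Lemma 3 for $\tilde h$ proves that claim.

For the second claim, let $m$ be an integer larger than a period of $h$. Apply (8) to the test pair

$$\bigoplus_{i=0}^{m^2}(Q+i/m),\qquad\bigoplus_{i=0}^{m^2}K .$$

For every $\lambda$, some $\lambda+i/m$ lies within $1/m$ of a multiple of the period. Hence $E_g(h,V)\ge\|h(Q+K)-h(Q)\|-2B/m$. Let $m\to\infty$ and use Lemma 3. ∎

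*Proof of Theorem 2.* Suppose we have a flat cylinder and a smooth $V$ with $\|V\|_\infty=1$, $a(V)=-1$ and $b(V)=1$. Theorem 1 for $\epsilon V$ then gives the lower bounds in (2) and (3). The upper bounds hold by Definition 1.

On $\mathbb T^d$, take $x=x_1\in(0,2\pi)$, $y=(x_2,\dots,x_{d-1})$ in the unit ball, $z=x_d$, and $V=\cos x_1$.

On a general manifold, use normal coordinates at a point. For small $r$, consider the embedding

$$(x,y,z)\mapsto\big(x,\ (r+y_1)\cos(z/r),\ (r+y_1)\sin(z/r),\ y_2,\dots,y_{d-2}\big),$$

where $|x|<r$, $|y|<r^2$ and $z\in\mathbb R/2\pi r\mathbb Z$. The Euclidean metric pulls back to $dx^2+|dy|^2+(1+y_1/r)^2dz^2$. So $g_0$ agrees there with the product metric up to a factor $1+O(r)$, in the sense of quadratic forms.

Take a convex combination of the two metrics, using a compactly supported cutoff equal to $1$ for $|x|<r/2$ and $|y|<r^2/2$. The result contains a flat cylinder and is within a factor $1+O(r)$ of $g_0$. Take $r$ small and apply Proposition 1 in a small neighborhood of this metric. For $V$, take a smooth function with values in $[-1,1]$ that equals $1$ on one circle $\{(x,0)\}\times\mathbb S$ of the cylinder and $-1$ on another. ∎

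## Appendix D. Proof of Theorem 3

The decomposition into band-limited functions below is standard in operator perturbation theory [6]. Flatness enters only through the first-order term. Throughout, $C$ denotes universal constants.

Let $\epsilon=\sum_\xi|\hat V(\xi)|\ge\|V\|_\infty$, and assume $\epsilon>0$. Clipping $h(s)$ to the interval with endpoints $\pm B(R-|s|)_+$ gives compactly supported $B$-Lipschitz filters. These converge boundedly and pointwise to $h$ as $R\to\infty$, so the filtered operators converge strongly. We may therefore assume that $h$ has compact support.

Fix a real Schwartz function $\varphi$ of integral $1$ whose Fourier transform is supported in $[-1,1]$. Put $\varphi_s=s^{-1}\varphi(\cdot/s)$ and $h^j=h*\varphi_{2^j\epsilon}$ for $j\ge0$. Then

$$\|h-h^j\|_\infty\le CB2^j\epsilon,\qquad\operatorname{Lip}h^j\le CB,\qquad\|h^j\|_\infty\to0 .$$

Let $X_j(t)=(h^j-h^{j+1})(\mathcal L_g+tV)$. By the Dyson series, $e^{\mathrm i\tau(\mathcal L_g+tV)}$ extends to an entire function of $t$ with norm at most $e^{|\tau t|\epsilon}$. Fourier inversion shows that $X_j$ is entire of exponential type at most $2^{-j}$. On the real axis its norm is at most $CB2^j\epsilon$.

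Bernstein's inequality states that $\sup_{\mathbb R}|X'|\le\beta\sup_{\mathbb R}|X|$ for entire functions $X$ of exponential type $\beta$. Applying it twice to the matrix elements of $X_j$ gives

$$\|X_j(1)-X_j(0)-X_j'(0)\|\le CB2^{-j}\epsilon .\tag{9}$$

Now let $f=h^0-h^m$. By the first-order Dyson term, $\sum_{j<m}X_j'(0)$ maps the Fourier mode $e^{\mathrm ik\cdot x}$ to

$$\sum_\xi\hat V(\xi)\,\frac{f(|k+\xi|^2)-f(|k|^2)}{|k+\xi|^2-|k|^2}\,e^{\mathrm i(k+\xi)\cdot x}.$$

The quotient is read as $f'(|k|^2)$ when its denominator vanishes. For each fixed $\xi$ this is a weighted shift of the Fourier basis, with norm at most $|\hat V(\xi)|\operatorname{Lip}f$. Hence

$$\Big\|\sum_{j<m}X_j'(0)\Big\|\le CB\epsilon .$$

Combining this with the sum of (9) over $j<m$ gives

$$E_g(h,V)\le2\|h-h^0\|_\infty+CB\epsilon+2\|h^m\|_\infty .$$

Letting $m\to\infty$ completes the proof. ∎

## References

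[1] Z. Wang, L. Ruiz and A. Ribeiro, "Stability of neural networks on Riemannian manifolds," arXiv:2103.02663, 2021.

[2] Z. Wang, L. Ruiz and A. Ribeiro, "Stability to deformations of manifold filters and manifold neural networks," arXiv:2106.03725.

[3] F. Gama, J. Bruna and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, pp. 5680–5695, 2020.

[4] T. Kato, "Continuity of the map $S\to|S|$ for linear operators," *Proc. Japan Acad.*, vol. 49, pp. 157–160, 1973.

[5] A. B. Aleksandrov and V. V. Peller, "Estimates of operator moduli of continuity," arXiv:1104.3553, 2011.

[6] A. B. Aleksandrov and V. V. Peller, "Operator Lipschitz functions," *Russian Math. Surveys*, vol. 71, pp. 605–702, 2016.

[7] R. L. Frank and A. Pushnitski, "Schatten class conditions for functions of Schrödinger operators," arXiv:1901.05789, 2019.

[8] R. L. Frank, "Cwikel and Kato–Seiler–Simon estimates for commutators," arXiv:2611.24583, 2026.

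[9] Y. Colin de Verdière, "Construction de laplaciens dont une partie finie du spectre est donnée," *Ann. Sci. École Norm. Sup.*, vol. 20, pp. 599–615, 1987.

[10] I. Kay and H. E. Moses, "Reflectionless transmission through dielectrics and scattering potentials," *J. Appl. Phys.*, vol. 27, pp. 1503–1508, 1956.

[11] K. Finn, S. Karamitsos and A. Pilaftsis, "Quantizing the Eisenhart lift," arXiv:2012.15288.

[12] M. Reed and B. Simon, *Methods of Modern Mathematical Physics I: Functional Analysis*, Academic Press, 1980.
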